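\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}

\title{\LARGE \bf Constant-Factor Policies for Multi-Agency Recovery with Arbitrary Repair and Deterioration Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery problem of Gehlot, Sundaram and Ukkusuri, in which an authority with a budget divides deteriorating components among repair agencies so that as many as possible are repaired before they fail. Guarantees were known only when repair outpaces deterioration by a factor of the order of the number of components, or in special cases where deterioration is at least as fast as repair. We remove all assumptions on the rates and costs. For every fixed $\eps>0$, a randomized polynomial-time algorithm computes, for every instance, a policy that attains a fraction $\frac{e-1}{2e-1}-\eps\approx 0.387-\eps$ of the optimal reward. The fraction rises to $1-1/e-\eps$ if the initial health values are bounded below by a positive constant, or if the ratios of repair rates to deterioration rates are bounded above by a constant. Even when both conditions hold, it is NP-hard to come within some fixed fraction of the optimum.
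\end{abstract}

\section{Introduction}
Roads, pipelines and power equipment that survive a disaster often keep degrading until a crew reaches them. Waiting lengthens the repair, and waiting too long loses the component. The crews belong to agencies that differ in speed and price, so a recovery plan has to settle both who repairs each component and when.

Gehlot, Sundaram and Ukkusuri modeled this situation for one agency in \cite{single}, and for several agencies under a budget in \cite{multi}. The paper \cite{multi} treats two regimes. It gives an optimal policy when repair is roughly $N$ times faster than deterioration, where $N$ is the number of components. It gives a 1/2-optimal policy when deterioration is at least as fast as repair, the rates do not depend on the component, all agencies charge the same price, and a divisibility condition holds. Its examples show that the second policy loses its guarantee under unequal rates or unequal prices, and it leaves the range between the two regimes open. The paper \cite{dag} adds precedence constraints for one agency, proves NP-hardness in that setting, and gives policies for the same two regimes. To our knowledge, no polynomial-time algorithm with a constant guarantee was known for general rates, even for one agency.

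The closest algorithmic work is on throughput maximization. Chuzhoy, Ostrovsky and Rabani \cite{cor} obtained the ratio $1-1/e-\eps$ for job interval selection by dividing time into blocks and sampling one configuration per block. Better ratios are now known for jobs with time windows on identical machines \cite{agtw,ckk}. In those problems a job occupies one uninterrupted interval. A deteriorating component may instead need exponentially many separate visits, and the work it needs grows until it is finished. Studies of deteriorating jobs such as \cite{glrs} model this growth but not irreversible failure. The assignment framework of \cite{fgms} reduces many machines to one, but it needs an approximation algorithm for a single machine, which was itself missing here.

\subsection{Our contributions}
First, we give a randomized algorithm that runs in polynomial time for fixed $\eps$ and computes a $(\frac{e-1}{2e-1}-\eps)$-optimal policy for every instance of the problem in \cite{multi} (Theorem \ref{thm:all}). The rates may depend arbitrarily on the component and the agency, and the budget is never exceeded.

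Secondly, we obtain the ratio $1-1/e-\eps$ in polynomial time when the initial health values are bounded below by a positive constant, or the ratios of repair rates to deterioration rates are bounded above by a constant (Theorem \ref{thm:main}). The latter case contains the second regime of \cite{multi}, so we improve its factor 1/2 without its homogeneity, price and divisibility assumptions.

Thirdly, for every instance we attain $1-\eps$ times the optimum up to an additive loss per agency that is logarithmic in the reciprocal of the smallest deterioration rate (Theorem \ref{thm:additive}). Finally, we show that there is no polynomial-time approximation scheme unless P${}={}$NP (Theorem \ref{thm:hard}).

We borrow demand bound functions from real-time scheduling \cite{bmr}, rounding followed by deletion from resource allocation \cite{cckr}, shifted grids from \cite{hm}, block sampling from \cite{cor}, and the guessing of expensive items from work on knapsack constraints \cite{kst}. The main new step is Lemma \ref{lem:cut}. It shows that a repair sequence, however interleaved, can be cut into independent pieces at suitable times while losing few components.

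After stating the problem, we replace repair sequences by deadlines. We then treat components whose repair is much faster than their deterioration, and then arbitrary rates.

\section{Problem Statement}
We use the model of \cite{multi}. The components, or \textit{nodes}, form the set $\mathcal V=\{1,\ldots,N\}$, and the agencies, or \textit{entities}, form the set $\mathcal W=\{1,\ldots,M\}$. Node $j$ has initial health $v_0^j\in(0,1)$ and deterioration rate $d_j=\Delta_{dec}^j$. Entity $h$ repairs it at rate $a_{jh}=\Delta_{inc}^{j,h}$. The rates are positive, and we take them in $(0,1]$ because a larger rate acts exactly like the rate 1.

At time 0 the entities receive disjoint sets $\mathcal U_h\subseteq\mathcal V$. At each time-step $t=0,1,\ldots$, each entity targets one node of its set. Health 1 (\textbf{permanent repair}) and health 0 (\textbf{permanent failure}) are absorbing. For $v_t^j\in(0,1)$,
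\[
v_{t+1}^j=\begin{cases}\min(1,v_t^j+a_{jh})&\text{if $h$ targets $j$,}\\ \max(0,v_t^j-d_j)&\text{if no entity targets $j$.}\end{cases}
\]
We allow an entity to idle. This changes nothing, since replacing an idle step by a visit lowers no health value. Entity $h$ charges $c_h\ge0$ per node, and the budget is $\beta\in[0,\infty]$.

\begin{problem}\label{problem}
Choose an allocation with $\sum_h c_h|\mathcal U_h|\le\beta$, and a repair sequence for each entity, to maximize the number of permanently repaired nodes.
\end{problem}

Such a choice is a \textit{policy}, and the number of repaired nodes is its \textit{reward}. We may assume that every allocated node is repaired. The optimal reward is $J^*$, and a policy is \textit{$\alpha$-optimal} if its reward is at least $\alpha J^*$.

All data are rational and written in binary, with total length $L$. We assume $0<\beta<\infty$. Indeed, if $\beta=\infty$ we set all costs to zero, if $\beta=0$ we remove the entities of positive cost, and in both cases we then set $\beta=1$.

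In the proofs, $1/\eps$ is an integer that is at least 100; the theorems follow by rescaling $\eps$. Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise. We write $z_+=\max(z,0)$, and $|x|$ for the sum of the entries of a nonnegative vector $x$. Our algorithms always return a policy within the budget. Their reward guarantees hold \textit{with high probability}, meaning with probability at least $1-2^{-L}$.

\section{Describing Policies by Deadlines}
Earlier policies either finish a node before leaving it (they are \textit{non-jumping}) or keep serving the node closest to failure. Between the two regimes, one entity may need both behaviors.

\begin{example}
Take one entity and three nodes with health values $(0.95,0.1,0.3)$, repair rate $0.15$ and deterioration rate $0.1$. Targeting nodes $2,1,3$ leads to $(1,0.05,0.25)$. Alternating between nodes 2 and 3 then raises each by $0.05$ every two steps, so all three nodes are repaired. A non-jumping sequence can save node 2 only by spending the first six steps on it, and then node 3 fails. Always targeting the weakest node also loses a node. While all three are alive their total health falls by $0.05$ per step, and the weakest has health at most $0.45$, so none is finished.
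\end{example}

\subsection{Demand functions}
Fix an entity $h$, and define
\[
\rho_j=\frac{d_j}{a_{jh}+d_j},\qquad s_j=\frac{v_0^j}{d_j},\qquad w_j=\frac{1-v_0^j}{a_{jh}+d_j}.
\]
These quantities satisfy
\begin{equation}\label{eq:identity}
w_j+\rho_js_j=\rho_j/d_j\ge 1/2 .
\end{equation}
Suppose $j$ has been targeted $n$ times before time $t$ and was not absorbed earlier. Its health before truncation is $v_0^j+(a_{jh}+d_j)n-d_jt$. This is positive exactly when $n\ge g_j(t)$, and at least 1 exactly when $n\ge W_j(t)$, where
\[
g_j(t)=\big(\lfloor\rho_j(t-s_j)\rfloor+1\big)_+,\qquad W_j(t)=\lceil w_j+\rho_jt\rceil .
\]
The \textit{demand} of node $j$ with \textit{deadline} $C$ is the nondecreasing function
\[
f_{j,C}(t)=\begin{cases}g_j(t)&\text{if }t<C,\\ W_j(C)&\text{if }t\ge C.\end{cases}
\]
It is zero exactly when $t<\min(s_j,C)$.

\begin{definition}
Let $I=[T,T')$ have integer ends. A set $S$ is \textbf{repairable in $I$} if $h$ can permanently repair all of $S$ using only time-steps in $I$. Integer deadlines $C_j\in(T,T']$, $j\in S$, are \textbf{valid for $I$} if, for all integers $t\ge T$,
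\begin{equation}\label{eq:valid}
F_S(t):=\sum_{j\in S}f_{j,C_j}(t)\le t-T .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:demand}
A set is repairable in $I$ if and only if it has valid deadlines for $I$.
\end{lemma}
\begin{proof}
Given a repair sequence, let $C_j$ be the time at which $j$ is repaired. Then $j$ is targeted at least $f_{j,C_j}(t)$ times before $t$, which gives \eqref{eq:valid}.

Conversely, for $1\le i\le W_j(C_j)$, let the $i$th visit to $j$ be due at the first integer $t$ with $f_{j,C_j}(t)\ge i$. Starting at $T$, make the visits in order of due time. By \eqref{eq:valid}, each visit is complete by its due time. Hence $j$ does not fail, and it is repaired by time $C_j$.
\end{proof}

Repair sequences can be exponentially long, so our algorithms output an allocation with valid deadlines. The rule in the proof then finds each next action in polynomial time. Validity is preserved when nodes are deleted. Moreover, valid deadlines for disjoint sets in disjoint intervals are jointly valid for any interval containing those intervals.

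Let $q$ be the least common denominator of all health values and rates, and let $H$ be the least power of two above $(q+1)^N$. A shortest sequence that repairs $S$ never repeats a health vector of $S$. Thus every set that an entity can repair is repairable in $[0,H)$, and $\log H=O(L^2)$. All intervals below lie in $[0,H)$.

\subsection{Finding deadlines for a small set}
We use the following theorem of Kannan \cite{kannan}, as stated in \cite[Theorem 1.1]{np}. For fixed $n_1,n_2$, given a rational polyhedron $P$, an integer matrix $A$ and an integer vector $z$, one can decide in polynomial time whether every $x\in P\cap\mathbb Z^{n_1}$ admits a $y\in\mathbb Z^{n_2}$ with $A(x,y)\le z$.

\begin{lemma}\label{lem:few}
Given $h$, $I$ and a set $S$ of $k\ge1$ nodes, one can compute in time $k^{O(k)}L^{O_\eps(1)}$ a subset of $S$ with valid deadlines for $I$. If $S$ is repairable in $I$, the subset has at least $(1-\eps)k$ nodes.
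\end{lemma}
\begin{proof}
We return the empty set if the searches below fail.

Suppose first that $k\le1/\eps$. A deadline vector violates \eqref{eq:valid} exactly when there are integers $t\in[T,T']$ and $n_j\in[0,H+1]$ with $\sum_jn_j>t-T$ and $n_j\le f_{j,C_j}(t)$ for all $j$. The last inequality says that one of the following holds:
\begin{itemize}
\item $n_j=0$;
\item $t<C_j$ and $n_j-1\le\rho_j(t-s_j)$;
\item $t\ge C_j$ and $n_j-1<w_j+\rho_jC_j$.
\end{itemize}
All variables are bounded. After clearing denominators and adding 0/1 variables to select the alternatives, this is a linear system in $O(k)$ integer variables. Kannan's theorem therefore decides whether a given box contains a valid deadline vector, and bisection finds one if it exists.

Suppose now that $k>1/\eps$. It suffices to lose one node. Take valid deadlines, and put $t_0=T+2k^2+2k$. If $F_S(t)>t-T-2k$ for some integer $t\ge t_0$, then at the first such $t$ some node has demand above $2k$. Delete it. In either case, the remaining demand is at most $t-T-2k$ at all integers $t\ge t_0$.

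Enumerate the deleted node, the deadlines that are at most $t_0$, and the order of the other deadlines. There are $k^{O(k)}$ choices. Each determines the demand before $t_0$, which we check directly. Number the other nodes $1,\ldots,m$ in the chosen order. Let $Q$ be the sum of $w_j+\rho_jC_j$ over the enumerated deadlines, and put $C_0=t_0$. By linear programming, seek real numbers $C_1\le\cdots\le C_m$ in $[t_0,T']$ such that, for $0\le i\le m$,
\begin{multline}\label{eq:orderlp}
Q+\sum_{l=1}^{i}(w_l+\rho_lC_l)+\sum_{l=i+1}^m\rho_l(C_i-s_l)_+\\ \le C_i-T-2k .
\end{multline}
For the correct choice, the true deadlines are a solution.

Given any solution, let $\phi_j(t)$ equal $\rho_j(t-s_j)_+$ for $t<C_j$ and $w_j+\rho_jC_j$ otherwise. The function $\sum_j\phi_j$ is convex between consecutive deadlines, jumps only upwards, and is constant after the last deadline. So \eqref{eq:orderlp} gives $\sum_j\phi_j(t)\le t-T-2k$ for all $t\ge t_0$. Since $f_{j,\lceil C_j\rceil}\le\phi_j+2$ at integer times, the deadlines $\lceil C_j\rceil$ are valid.
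\end{proof}

\subsection{Enforcing the budget}
Our random allocations will meet the budget only on average. The next lemma corrects this.

\begin{lemma}\label{lem:budget}
Suppose we can sample an allocation with valid deadlines that has $Y$ nodes and costs at most $Z$, where $\EE Z\le\beta$ and $\operatorname{Var}Z\le2\eps^2\beta^2$. From $NL$ independent samples we obtain, with high probability, a policy of reward at least $(1-2\eps)\EE Y-2$.
\end{lemma}
\begin{proof}
In each sample, keep as many of the cheapest nodes as the budget allows, say $Y'$. Then $Y\le(Y'+1)\max(1,Z/\beta)$, and
\[
\EE\max(1,Z/\beta)\le1+\sqrt{\operatorname{Var}Z}/\beta\le1+2\eps .
\]
Put $y=(1-2\eps)\EE Y-2$, which we may assume is positive, and $p=\Pr[Y'\ge y]$. Then
\[
\EE Y\le pN+(y+1)(1+2\eps)\le pN+\EE Y-1 .
\]
Hence $p\ge1/N$, and we return the best sample.
\end{proof}

\section{Policies for $\Delta_{inc}^{j,h}\gg\Delta_{dec}^j$}
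In this section we consider nodes whose repair rate exceeds their deterioration rate by a large factor that does not depend on $N$.

\begin{definition}
Node $j$ is \textbf{fast} for entity $h$ if $\rho_j\le\eps^7$, and \textbf{slow} for $h$ otherwise.
\end{definition}

\subsection{A linear description for a single entity}
Up to a small loss, the repairable sets of fast nodes are described by a polytope.

\begin{lemma}\label{lem:fast}
For each $h$ and $I$ there is a polytope $\mathcal P(h,I)\subseteq[0,1]^{\mathcal V}$, given by a linear system with auxiliary variables that is computable in time polynomial in $L$ and $1/\eps$, with the following properties.
\begin{enumerate}
\item[(a)] Every set $S$ of fast nodes that is repairable in $I$ has a subset $S'$ with $|S'|\ge|S|-2\eps^{-7}$ and $(1-8\eps)\mathbf 1_{S'}\in\mathcal P(h,I)$.
\item[(b)] Let $x\in\mathcal P(h,I)$, and let $R$ contain each node $j$ independently with probability $x_j$. In polynomial time we can select a random subset of $R$, with valid deadlines for $I$, that contains each $j$ with probability at least $(1-\eps)x_j$.
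\end{enumerate}
\end{lemma}
\begin{proof}
Discard the nodes with $s_j\le T$, which have failed by time $T$. Replacing $s_j$ by $s_j-T$ and $w_j$ by $w_j+\rho_jT$, we may assume $I=[0,\ell)$.

Let $\Gamma=\{\lfloor(1+\eps)^i\rfloor:i\ge0\}$. For an integer $n\ge1$, let $\langle n\rangle$ be the least element of $\Gamma$ that is at least $n$. Then $\langle n\rangle\le(1+\eps)n$. A \textit{candidate} is a pair $(j,C)$ such that $j$ is fast,
\begin{equation}\label{eq:cand}
C=\min\{\ell,\lfloor(Q-w_j)/\rho_j\rfloor\}\ge1
\end{equation}
for some $Q\in\Gamma$, and $f_{j,C}(t)\le\eps^5t$ for all $t\in\Gamma$. Give each candidate a variable $z_{j,C}\ge0$. The polytope consists of the vectors with entries $x_j=\sum_Cz_{j,C}\le1$, subject to
\[
\sum_{j,C}z_{j,C}f_{j,C}(t)\le(1-6\eps)t\qquad\text{for all }t\in\Gamma .
\]
Demands are constant after $\ell$, so only the points $t\le\langle\ell\rangle$ need checking. The system therefore has polynomial size.

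(a) Take valid deadlines $C_j$, and put $Q_j=W_j(C_j)$. Delete the nodes with positive demand at time $\eps^{-7}$ and those with $Q_j>\eps^6\ell$. By \eqref{eq:valid}, there are at most $2\eps^{-7}$ of them.

For each remaining node, let $C'_j$ be given by \eqref{eq:cand} with $Q=\langle Q_j+\lfloor\eps Q_j\rfloor\rangle$. Then $C'_j\ge C_j$ and $W_j(C'_j)\le(1+\eps)^2Q_j$. Hence $f_{j,C'_j}\le(1+\eps)^2f_{j,C_j}$.

We claim that $C'_j\ge Q_j/(2\eps^6)$. If $C'_j=\ell$, this follows from $Q_j\le\eps^6\ell$. If $Q_j\le1/\eps$, it follows from $C_j>\eps^{-7}$. In the remaining case,
\[
C'_j\ge\lfloor\eps Q_j\rfloor\eps^{-7}\ge Q_j/(2\eps^6).
\]
Thus the new demand is at most $2Q_j\le4\eps^6t$ for $t\ge C'_j$. For $t<C'_j$ it is zero up to time $\eps^{-7}$, and at most $\rho_jt+1\le2\eps^7t$ afterwards. So $(j,C'_j)$ is a candidate. Setting $z_{j,C'_j}=1-8\eps$ is feasible because $(1-8\eps)(1+\eps)^2\le1-6\eps$.

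(b) Independently give each $j\in R$ the deadline $C$ with probability $z_{j,C}/x_j$. Call $t\in\Gamma$ \textit{overloaded} if $F_R(t)>(1-4\eps)t$. The \textit{events} of $j$ are the integers $\lceil s_j\rceil$ and $C_j$. Delete $j$ if, for one of its events $\sigma$, the range $[\sigma,2\sigma/\eps^2]$ contains an overloaded point.

Condition on $j\in R$ and on $C_j$. At $t\in\Gamma$, the demand of the other nodes has mean at most $(1-6\eps)t$ and variance at most $\eps^5t^2$. The demand of $j$ is at most $\eps t$. By Chebyshev's inequality, $t$ is overloaded with probability at most $\eps^3$. The two ranges contain at most
\[
2\left(1+\frac{\ln(3/\eps^2)}{\ln(1+\eps)}\right)\le\eps^{-2}
\]
points of $\Gamma$. So $j$ is deleted with probability at most $\eps$.

Let $S$ be the set of survivors, and fix an integer $t$. If no survivor has an event up to time $t$, then $F_S(t)=0$. Otherwise let $\sigma$ be the last such event. If $t\le\sigma/\eps^2$, then $\langle t\rangle$ is not overloaded, and $F_S(t)\le(1-4\eps)(1+\eps)t\le t$.

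If $t>\sigma/\eps^2$, put $u=\langle\sigma/\eps\rangle\le2\eps t$. This point is not overloaded. We claim that the demand $f$ of each survivor $j$ satisfies
\begin{equation}\label{eq:extend}
f(t)/t\le(1+4\eps)f(u)/u .
\end{equation}
This is clear if $C_j\le\sigma$ or $f(t)=0$. Otherwise $s_j\le\sigma$ and $C_j>t$, so $f(u)\ge\max\{1,(1-\eps)\rho_ju\}$. Then
\[
\frac{f(t)}t\le\rho_j+\frac1t\le\left(\frac1{1-\eps}+2\eps\right)\frac{f(u)}u,
\]
which proves \eqref{eq:extend}. Summing over $S$ gives $F_S(t)\le(1+4\eps)(1-4\eps)t\le t$.
\end{proof}

\subsection{Allocating fast nodes to multiple entities}
Algorithm \ref{alg:fast} combines the polytopes of all entities.

\begin{algorithm}\caption{Allocation of fast nodes}\label{alg:fast}
Remove the entities with $c_h>\eps^2\beta$.
\begin{enumerate}
\item Maximize $\sum_h|x^h|$ subject to $x^h\in\mathcal P(h,[0,H))$ for all $h$, $\sum_hx^h_j\le1$ for all $j$, and $\sum_hc_h|x^h|\le\beta$.
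\item Independently send each node $j$ to at most one entity, choosing $h$ with probability $x_j^h$. Apply Lemma \ref{lem:fast}(b) to each entity.
\item Repeat Step 2 and enforce the budget as in Lemma \ref{lem:budget}.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:fast}
Suppose that in some policy each entity $h$ repairs $n_h$ nodes that are fast for it. With high probability, Algorithm \ref{alg:fast} has reward at least
\[
(1-11\eps)\sum_h(n_h-2\eps^{-7})_+-2 .
\]
\end{proposition}
\begin{proof}
A removed entity repairs fewer than $\eps^{-2}$ nodes, so it contributes nothing to the sum. By Lemma \ref{lem:fast}(a), the linear program has value at least $(1-8\eps)\sum_h(n_h-2\eps^{-7})_+$. Step 2 retains a fraction $1-\eps$ of this value in expectation. The cost before deletions has mean at most $\beta$ and is a sum of independent terms in $[0,\eps^2\beta]$. Its variance is thus at most $\eps^2\beta^2$, and Lemma \ref{lem:budget} applies.
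\end{proof}

Algorithm \ref{alg:fast} ignores slow nodes. An entity can handle only a few of them on each time scale.

\begin{lemma}\label{lem:slow}
Consider valid deadlines, and integers $t,m\ge1$. At most $2\eps^{-7}$ slow nodes have $C_j\in(t/2,t]$. At most $2m\eps^{-7}$ slow nodes have both $s_j\le mt$ and $C_j>t$.
\end{lemma}
\begin{proof}
A node of the first kind has demand at least $\rho_jt/2$ at time $t$. A node of the second kind has demand at least $\rho_jt$ at time $2mt$. Now use $\rho_j>\eps^7$ and \eqref{eq:valid}.
\end{proof}

\begin{theorem}\label{thm:additive}
Let $d_{\min}=\min_jd_j$. For every instance of Problem \ref{problem}, in time polynomial in $L$ and $1/\eps$, one can compute a policy whose reward is, with high probability, at least
\[
(1-\eps)J^*-O\big(\eps^{-7}M\log(2/d_{\min})\big).
\]
\end{theorem}
\begin{proof}
Let $t$ be the least power of two with $t\ge1/d_{\min}$, so that $s_j\le t$ for all $j$. By Lemma \ref{lem:slow}, an entity repairs at most $2\eps^{-7}(\log_2t+2)$ slow nodes. Apply Proposition \ref{prop:fast} to an optimal policy.
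\end{proof}

The additive term can exceed $J^*$, for instance when all nodes are slow. A multiplicative guarantee must therefore deal with slow nodes and with entities that repair few nodes.

\section{Policies for Arbitrary $\Delta_{inc}^{j,h}$ and $\Delta_{dec}^j$}
Fix a parameter $\kappa\ge1$. Call $j$ \textbf{fragile} for $h$ if it is fast for $h$ and $v_0^j<1/\kappa$. Set
\[
D=\left\lceil\frac{1+\log_2(\kappa/\eps^2)}{\eps}\right\rceil,\quad b=3\eps^{-8},\quad K=D\eps^{-10}.
\]
For a \textit{shift} $r\in\{0,\ldots,D-1\}$, the \textit{inner checkpoints} are the numbers $2^{r+iD}<H$ with $i\ge0$. The \textit{checkpoints} are these together with $0$ and $H$. A \textit{period} is an interval $[T,T')$ between two checkpoints, and a \textit{cell} is a period between consecutive checkpoints.

\subsection{Cutting a repair sequence}
\begin{definition}
Node $j$ \textbf{straddles} time $T$ if $\eps s_j<T<1/(\eps d_j)$. A set is \textbf{regular} for $h$ if it has at most $b$ nodes, or if none of its fast nodes straddles an inner checkpoint.
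\end{definition}

Subsets of regular sets are regular. The purpose of the definition is as follows. A node that does not straddle $T$ either needs no attention until long after $T$, or needs so much work to stay alive until $T$ that finishing it adds little.

\begin{lemma}\label{lem:cut}
Let $S$ be regular and repairable in a period $I$. Then at least $(1-7\eps)|S|$ of its nodes can be assigned to cells of $I$ so that the following holds. For a period $B\subseteq I$, let $S_B$ be the set of nodes assigned to cells of $B$.
\begin{enumerate}
\item[(a)] If $B$ starts where $I$ starts, then $S_B$ is repairable in $B$. Otherwise some subset of $S_B$ of size at least $(1-2\eps)|S_B|-b$ is repairable in $B$.
\item[(b)] Each cell receives at most $2D\eps^{-7}$ slow nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $I=[T_0,T_1)$. We will choose a subset $S'$ with valid deadlines for $I$, and assign $j\in S'$ to the cell $[T,T')$ with $T<C_j\le T'$. The first statement of (a) is then immediate. Part (b) follows from Lemma \ref{lem:slow}, since the deadlines in a cell lie in $D$ ranges of the form $(t/2,t]$. If $|S|\le b$, take $S'=S$ with any valid deadlines; the empty subset proves the rest of (a). So assume that no fast node of $S$ straddles an inner checkpoint.

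\textit{Step 1: few nodes are open at each checkpoint.} Start with any valid deadlines. Call $j$ \textit{open} at a checkpoint $T\in(T_0,T_1)$ if $s_j<T/\eps$ and $C_j>T$. By Lemma \ref{lem:slow}, at most $2\eps^{-8}$ slow nodes are open at $T$. A fast open node does not straddle $T$, so $s_j\le1/d_j\le\eps T$. With \eqref{eq:identity}, this gives
\begin{align}
g_j(T)&\ge\rho_jT/2,\label{eq:freed}\\
W_j(T)-g_j(T)&\le\rho_j/d_j+1\le3\rho_j/d_j\le3\eps\rho_jT.\label{eq:added}
\end{align}

Process the checkpoints in increasing order. Let $U$ be the set of fast nodes open at $T$. If $|U|\ge1/\eps$, delete the $\lceil6\eps|U|\rceil\le7\eps|U|$ members with the largest $\rho_j$, and lower the deadlines of the other members to $T$.

No demand increases before $T$. At any time from $T$ on, \eqref{eq:added} bounds the total increase by $3\eps T\sum_{j\in U}\rho_j$. By \eqref{eq:freed}, the deletions remove at least this much demand. So the deadlines remain valid.

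Each node takes part in at most one such operation, so the remaining set $S'$ has at least $(1-7\eps)|S|$ nodes. Finally, keep lowering single deadlines, by any amount, as long as this preserves validity. Lowering a deadline never makes a node open. Hence at most $2\eps^{-8}+1/\eps\le b-1$ nodes are open at each checkpoint.

\textit{Step 2: the other nodes can do without earlier time-steps.} Let $B=[T,T')$ with $T>T_0$, and let $A$ consist of the nodes of $S_B$ that are not open at $T$. Each $j\in A$ has zero demand before $\min(C_j,T/\eps)$. We may assume $A\ne\emptyset$. Let $i\in A$ have the least deadline.

Suppose $C_i\le T/\eps$. Lowering $C_i$ to $T$ would violate validity, necessarily at some $t\in[T,C_i)$. The other nodes of $A$ have no demand at that time, so
\[
F_{S'\setminus A}(t)+W_i(T)>t-T_0\ge T-T_0 .
\]
Demands are nondecreasing and $W_i(C_i)\ge W_i(T)$. Thus, at every $t'\ge C_i$, the nodes outside $A\setminus\{i\}$ have demand above $T-T_0$. It follows that $F_{A\setminus\{i\}}(t')\le t'-T$. Before $C_i$ this demand is zero. So $A\setminus\{i\}$ is repairable in $B$.

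Suppose instead that $C_i>T/\eps$. If the deadlines of $A$ are not valid for $B$, let $t\ge T$ be the first time with $F_A(t)>t-T$. Then $t\ge T/\eps$, so $F_A(t)>T/(2\eps)$. Delete the $\lceil2\eps|A|\rceil$ nodes of $A$ with the largest demand at $t$. Their total demand is at least $T$ from time $t$ on, so the remaining deadlines are valid for $B$.

In both cases we keep at least $(1-2\eps)|A|-1\ge(1-2\eps)|S_B|-b$ nodes.
\end{proof}

\subsection{A linear program over episodes}
Remove the entities with $c_h>\eps^2\beta/(2K)$. In any policy, they repair fewer than $2K/\eps^2$ nodes in total. An \textit{episode} $E$ has an entity $h(E)$, a period, a weight $y_E\ge0$ and a vector $x_E\in\mathbb R_{\ge0}^{\mathcal V}$. There are two kinds.
\begin{itemize}
\item \textit{Listed episodes.} For each entity, each period and each regular set of at most $2K$ nodes, let $S_E$ be the subset returned by Lemma \ref{lem:few}. We require $x_E=y_E\mathbf 1_{S_E}$.
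\item \textit{Bulk episodes.} There is one for each entity $h$ and each cell $I$. We require $x_E\in y_E\mathcal P(h,I)$. This is a linear condition, obtained by multiplying the constant terms in the system of Lemma \ref{lem:fast} by $y_E$.
\end{itemize}
Let $\Lambda$ be the total weight of the episodes that start after time 0. Given a set $\mathcal G$ of at most $\eps^{-2}$ bulk episodes, the program $\mathrm{LP}(r,\mathcal G)$ maximizes
\[
V=\sum_E|x_E|-\frac{2b}{\eps}\Lambda
\]
subject to the requirements above and the following constraints.
\begin{enumerate}
\item[(C1)] For each entity and each cell, the episodes of that entity whose periods contain the cell have total weight at most 1.
\item[(C2)] $\sum_Ex_{E,j}\le1$ for each node $j$.
\item[(C3)] $\sum_Ec_{h(E)}|x_E|\le\beta$.
\item[(C4)] $y_E=1$ for $E\in\mathcal G$, and $c_{h(E)}|x_E|\le\eps^2\beta y_E$ for $E\notin\mathcal G$.
\end{enumerate}
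The penalty on $\Lambda$ pays in advance for the cuts made during rounding. We first show that the program has a large value.

\begin{lemma}\label{lem:value}
Suppose a policy has reward $J$, and each entity in it repairs either at most $b$ nodes or no node that is fragile for it. Then some $\mathrm{LP}(r,\mathcal G)$ has value at least $(1-O(\eps))J-2K/\eps^2$.
\end{lemma}
\begin{proof}
Drop the removed entities, and let $S_h$ be the set repaired by $h$. The times straddled by $j$ form an interval whose ends have ratio $1/(\eps^2v_0^j)$. So a fast node that is not fragile straddles at most $1+\log_2(\kappa/\eps^2)\le\eps D$ powers of two. Hence, for some shift $r$, deleting at most $\eps J$ nodes makes every $S_h$ regular.

Apply Lemma \ref{lem:cut} to each $S_h$ with $I=[0,H)$. Call a cell \textit{heavy} if it receives more than $K$ nodes. Partition $[0,H)$ into periods as follows. Each heavy cell is a period. Scan each maximal run of other cells from left to right, closing a period when it holds at least $K$ nodes or the run ends. These periods hold at most $2K$ nodes each.

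Every boundary between two periods is an end of a period with at least $K$ nodes. So at most $2|S_h|/K$ periods start after time 0.

Lemma \ref{lem:cut}(a) gives a repairable set in each period. If the period is not a heavy cell, a listed episode retains a fraction $1-\eps$ of this set. In a heavy cell, delete the slow nodes and apply Lemma \ref{lem:fast}(a) to obtain a vector for the bulk episode. This loses at most $2(D+1)\eps^{-7}\le\eps K$ nodes and a factor $1-8\eps$.

Give these episodes weight 1 and all others weight 0. Constraints (C1)--(C3) hold. Let $\mathcal G$ consist of the chosen bulk episodes that cost more than $\eps^2\beta$. There are at most $\eps^{-2}$ of them. A listed episode costs at most $2Kc_h\le\eps^2\beta$, so (C4) holds too.

The losses of $b$ per period and the penalty total at most $(b+2b/\eps)\cdot2J/K=O(\eps)J$. Apart from the removed entities, all other losses are also $O(\eps)J$.
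\end{proof}

To round the program, we choose blocks of time from its solution, rather than beforehand as in \cite{cor}.

\begin{lemma}\label{lem:round}
Given a solution of $\mathrm{LP}(r,\mathcal G)$ with value $V\ge0$, in time $L^{O_\eps(K)}$ one can sample an allocation that satisfies the hypotheses of Lemma \ref{lem:budget} and has
\[
\EE Y\ge(1-1/e)(1-11\eps)V.
\]
\end{lemma}
\begin{proof}
\textit{Blocks.} For each entity, scan the inner checkpoints in increasing order, adding up the weights of its episodes that start there. Whenever the sum exceeds $\eps$, cut at the current checkpoint and reset the sum to zero. The cuts divide the entity's horizon into \textit{blocks}. There are at most $\Lambda/\eps$ cuts over all entities.

An episode that meets a block of its entity either contains the first cell of the block or starts strictly inside the block. By (C1) and the construction, these episodes have total weight at most $1+\eps$.

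\textit{Pieces.} A bulk episode lies in one block. Consider a listed episode $E$ whose period has $n_E$ cuts in its interior. Apply Lemma \ref{lem:cut}(a) to the intersections of this period with the blocks. It gives disjoint subsets of $S_E$, each repairable in its block, of total size at least $(1-9\eps)|S_E|-bn_E$.

To compute such subsets, try every way of distributing a subset of $S_E$ among the blocks that $E$ meets. Apply Lemma \ref{lem:few} to each part, and keep the best outcome. This takes time $L^{O_\eps(K)}$ and gives disjoint \textit{pieces} of total size at least $(1-10\eps)|S_E|-bn_E$. By (C1), the episodes passing through any one cut have total weight at most 1. Therefore
\begin{equation}\label{eq:cuts}
\sum_Ey_En_E\le\Lambda/\eps .
\end{equation}

\textit{Sampling.} For each bulk episode with $y_E>0$, draw a set $R_E$ that contains each $j$ with probability $x_{E,j}/y_E$. For each block, select at most one of the episodes that meet it, choosing $E$ with probability $y_E/(1+\eps)$. All these choices are independent. If the selected episode is listed, the block receives its piece. If it is a bulk episode, the block receives the subset of $R_E$ from Lemma \ref{lem:fast}(b). A node received by several blocks is kept in only one. The blocks of an entity are disjoint, so the resulting allocation has valid deadlines.

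\textit{Reward.} Let $p_{j,B}$ be the probability that block $B$ receives $j$, and let $p_j=\sum_Bp_{j,B}$, summed over the blocks of all entities. The pieces of an episode are disjoint, so (C2) gives $p_j\le1$. By \eqref{eq:cuts},
\[
\sum_jp_j\ge\frac{(1-10\eps)\sum_E|x_E|-b\Lambda/\eps}{1+\eps}\ge(1-11\eps)V .
\]
Different blocks are independent. Hence $j$ is allocated with probability
\[
1-\prod_B(1-p_{j,B})\ge1-e^{-p_j}\ge(1-1/e)p_j .
\]

\textit{Cost.} We bound the cost by a sum $Z$ of independent terms. For each $E\in\mathcal G$ and each node $j$, include the term $c_{h(E)}\mathbf 1[j\in R_E]$, whether or not $E$ is selected. For each block, include a term that is zero unless an episode $E\notin\mathcal G$ is selected, and is then the cost of its piece or of $R_E$. Since $y_E=1$ on $\mathcal G$, (C3) gives $\EE Z\le\beta$.

We claim that each term $X$ satisfies $\EE X^2\le2\eps^2\beta\,\EE X$. A single node or a piece costs at most $\eps^2\beta$, which settles those cases. Given that a bulk episode $E\notin\mathcal G$ is selected, the term has mean $\mu\le\eps^2\beta$ by (C4). Its second moment is then at most $\mu^2+c_{h(E)}\mu\le2\eps^2\beta\mu$. This proves the claim, and so $\operatorname{Var}Z\le2\eps^2\beta^2$.
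\end{proof}

\subsection{The recovery policies}
Algorithm \ref{alg:main} collects these steps.

\begin{algorithm}\caption{Allocation by episodes, with parameter $\kappa$}\label{alg:main}
Return the best policy found in the following steps.
\begin{enumerate}
\item For every allocation of at most $2K/\eps^3$ nodes to the original entities that respects the budget, apply Lemma \ref{lem:few} to each entity with $I=[0,H)$.
\item Solve $\mathrm{LP}(r,\mathcal G)$ for all $r$ and $\mathcal G$. Take a solution of largest value, and round it by Lemmas \ref{lem:round} and \ref{lem:budget}.
\end{enumerate}
\end{algorithm}

There are $O(L^2)$ checkpoints and $L^{O(K)}$ episodes. Lemma \ref{lem:few} is used only with $k\le\min(N,2K/\eps^3)$. Since $K=O_\eps(1+\log\kappa)$, Algorithm \ref{alg:main} runs in time $L^{O_\eps(1+\log\kappa)}$. We can now prove our two main results.

\begin{theorem}\label{thm:main}
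Let $\eps>0$ and $\kappa,\lambda\ge1$. Suppose that each node $j$ satisfies at least one of the conditions
\[
v_0^j\ge1/\kappa,\qquad\quad \Delta_{inc}^{j,h}\le\lambda\Delta_{dec}^j\ \text{ for all }h\in\mathcal W .
\]
Then a randomized algorithm with running time $L^{O_{\eps,\lambda}(1+\log\kappa)}$ computes a policy for Problem \ref{problem} that is $(1-1/e-\eps)$-optimal with high probability.
\end{theorem}
\begin{proof}
Decrease $\eps$ so that $\eps^7<1/(1+\lambda)$. A node that satisfies the second condition is then slow for every entity, so no node is fragile. If $J^*\le2K/\eps^3$, Step 1 of Algorithm \ref{alg:main} has reward at least $(1-\eps)J^*$. Otherwise, apply Lemma \ref{lem:value} to an optimal policy. By Lemmas \ref{lem:round} and \ref{lem:budget}, Step 2 has reward at least
\[
(1-1/e-O(\eps))J^*-2K/\eps^2-2
\]
with high probability. The last two terms total at most $2\eps J^*$.
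\end{proof}

\begin{remark}
Every instance satisfies the hypothesis with $\kappa=1/\min_jv_0^j$. The running time is thus polynomial for arbitrary rates if the initial health values are bounded below by a positive constant, and quasi-polynomial if they are at least $L^{-O(1)}$. The choice $\kappa=\lambda=1$ covers, in polynomial time, all instances with $\Delta_{dec}^j\ge\Delta_{inc}^{j,h}$ for all $j$ and $h$.
\end{remark}

\begin{theorem}\label{thm:all}
For every fixed $\eps>0$, a randomized polynomial-time algorithm computes, for every instance of Problem \ref{problem}, a policy that is $\big(\frac{e-1}{2e-1}-\eps\big)$-optimal with high probability.
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg:fast}, run Algorithm \ref{alg:main} with $\kappa=1$, and return the better policy. Both take polynomial time. By Step 1 of Algorithm \ref{alg:main}, we may assume $J^*>2K/\eps^3$.

Fix an optimal policy. Call an entity \textit{busy} if it repairs more than $b$ nodes. Let $A$ be the number of nodes that are repaired by a busy entity and are fast for it. There are at most $J^*/b$ busy entities, and $2\eps^{-7}/b\le\eps$. By Proposition \ref{prop:fast}, Algorithm \ref{alg:fast} has reward at least $A-O(\eps)J^*$.

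Deleting those $A$ nodes leaves a policy of reward $J^*-A$ that satisfies the hypothesis of Lemma \ref{lem:value}. Put $\gamma=1-1/e$. By Lemmas \ref{lem:value}, \ref{lem:round} and \ref{lem:budget}, Algorithm \ref{alg:main} has reward at least $\gamma(J^*-A)-O(\eps)J^*$.

The larger of these two bounds holds with high probability, and
\[
\max\{A,\gamma(J^*-A)\}\ge\frac{\gamma}{1+\gamma}J^*=\frac{e-1}{2e-1}J^* .
\]
\end{proof}

\begin{remark}
The exponents in Theorems \ref{thm:main} and \ref{thm:all} are very large, so these are results about what can be guaranteed in polynomial time. The policies of \cite{multi} are far simpler where they apply.
\end{remark}

\subsection{A limit on achievable guarantees}
Some constant loss is unavoidable, even when the nodes differ only in their repair rates. The reduction follows the pattern of triples and dummy jobs in \cite{lst}.

\begin{theorem}\label{thm:hard}
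There is a constant $\alpha<1$ for which computing an $\alpha$-optimal policy is NP-hard. This holds even if $\beta=\infty$ and, for all $j$ and $h$, $v_0^j=64/65$, $\Delta_{dec}^j=1/65$ and $\Delta_{dec}^j/\Delta_{inc}^{j,h}\in\{3,7,127\}$.
\end{theorem}
\begin{proof}
Maximum three-dimensional matching, with each element in at most three triples, is NP-hard to approximate within some constant \cite{kann,almss}. Take an instance with $m$ triples and optimum $\nu$. Each triple meets at most six others, so $\nu\ge m/7$.

Create an entity for each triple, a node for each element, and $3m$ dummy nodes. Let $d_j/a_{jh}$ be 3 if $j$ belongs to the triple $h$, 7 if $j$ is a dummy, and 127 otherwise.

When deterioration is at least as fast as repair, any set that an entity can repair can be repaired by a non-jumping sequence \cite[Theorem 1]{single}. A node first targeted at time $t$ is alive exactly when $t+1\le64$, and it then takes $(t+1)d_j/a_{jh}$ steps. So each repair multiplies $t+1$ by 4, 8 or 128. An order succeeds exactly when the factors of all nodes but the last have product at most 64.

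Hence an entity repairs at most four nodes, and it repairs four only if the first three form its triple. It can repair its triple followed by a dummy, or three dummies. Thus $J^*=3m+\nu$, and any policy of reward $J$ gives a matching of size at least $J-3m$. For an $\alpha$-optimal policy this is at least
\[
\nu-(1-\alpha)(3m+\nu)\ge\big(1-22(1-\alpha)\big)\nu .
\]
Taking $\alpha$ close enough to 1 completes the proof.
\end{proof}

\section{Summary}
Budgeted multi-agency recovery admits a constant-factor guarantee in randomized polynomial time for all rates, costs and initial health values. The factor is $\frac{e-1}{2e-1}-\eps$ in general, and $1-1/e-\eps$ when the initial health values are bounded away from zero or the ratios of repair to deterioration rates are bounded. We do not know whether either factor is best possible. The gap between them comes from fast nodes that start extremely close to failure, since these may need attention across many checkpoints. Closing that gap, allowing nodes of unequal importance, and finding simple feedback rules with a constant guarantee are natural next questions.

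\begin{thebibliography}{99}

\bibitem{single}
H.~Gehlot, S.~Sundaram, and S.~V. Ukkusuri, ``Optimal policies for recovery of multiple systems after disruptions,'' arXiv:1904.11615.

\bibitem{multi}
H.~Gehlot, S.~Sundaram, and S.~V. Ukkusuri, ``Policies for multi-agency recovery of physical infrastructure after disasters,'' arXiv:2009.14181, 2020.

\bibitem{dag}
H.~Gehlot, S.~Sundaram, and S.~V. Ukkusuri, ``Control policies for recovery of interdependent systems after disruptions,'' arXiv:2009.11453, 2020.

\bibitem{cor}
J.~Chuzhoy, R.~Ostrovsky, and Y.~Rabani, ``Approximation algorithms for the job interval selection problem and related scheduling problems,'' \emph{Mathematics of Operations Research}, vol.~31, no.~4, 2006.

\bibitem{agtw}
A.~Armbruster, F.~Grandoni, A.~Tinguely, and A.~Wiese, ``Improved approximation algorithms for non-preemptive throughput maximization,'' arXiv:2603.29451, 2026.

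\bibitem{ckk}
M.~Cherniavskii, M.~Koshelev, A.~Kupavskii, S.~Moiseev, F.~Ozhegov, and A.~Shekhovtsov, ``A $(12/11+\eps)$-approximation for nonpreemptive throughput maximization,'' arXiv:2611.24201, 2026.

\bibitem{glrs}
A.~Gkikas, D.~Letsios, T.~Radzik, and K.~Steinh\"ofel, ``New bounds for time-dependent scheduling with uniform deterioration,'' arXiv:2307.00627, 2023.

\bibitem{fgms}
L.~Fleischer, M.~X. Goemans, V.~S. Mirrokni, and M.~Sviridenko, ``Tight approximation algorithms for maximum separable assignment problems,'' \emph{Mathematics of Operations Research}, vol.~36, no.~3, 2011.

\bibitem{bmr}
S.~K. Baruah, A.~K. Mok, and L.~E. Rosier, ``Preemptively scheduling hard-real-time sporadic tasks on one processor,'' in \emph{IEEE Real-Time Systems Symposium}, 1990.

\bibitem{cckr}
G.~Calinescu, A.~Chakrabarti, H.~Karloff, and Y.~Rabani, ``An improved approximation algorithm for resource allocation,'' \emph{ACM Transactions on Algorithms}, vol.~7, no.~4, 2011.

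\bibitem{hm}
D.~S. Hochbaum and W.~Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{Journal of the ACM}, vol.~32, no.~1, 1985.

\bibitem{kst}
A.~Kulik, H.~Shachnai, and T.~Tamir, ``Maximizing submodular set functions subject to multiple linear constraints,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2009.

\bibitem{kannan}
R.~Kannan, ``Test sets for integer programs, $\forall\exists$ sentences,'' in \emph{Polyhedral Combinatorics}, American Mathematical Society, 1990.

\bibitem{np}
D.~Nguyen and I.~Pak, ``The computational complexity of integer programming with alternations,'' arXiv:1702.08662, 2017.

\bibitem{lst}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Mathematical Programming}, vol.~46, 1990.

\bibitem{kann}
V.~Kann, ``Maximum bounded 3-dimensional matching is MAX SNP-complete,'' \emph{Information Processing Letters}, vol.~37, no.~1, 1991.

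\bibitem{almss}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{Journal of the ACM}, vol.~45, no.~3, 1998.

\end{thebibliography}
\end{document}
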